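\documentclass[11pt]{article}

\usepackage{latexsym,amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tE}{\widetilde{E}}

\begin{document}

\title{Tensorization of entropy and concentration of measure\\ for balanced irreducible urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider urn models with finitely many colors and a fixed irreducible stochastic replacement matrix. For arbitrary functions of the first $n$ draws we find the exact order in $n$ of the best constants in the Efron-Stein, entropy tensorization and logarithmic Sobolev inequalities. The first two constants stay bounded, as they do for independent variables, exactly when all nonprincipal eigenvalues have real part less than $1/2$. The third stays bounded exactly when, in addition, the diagonal of the matrix is positive. Complex eigenvalues, Jordan blocks and zero entries are allowed. The bounded differences inequality and Talagrand's convex distance inequality follow, with constants of optimal order in $n$.
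\end{abstract}

{\bf 2020 Subject classification:} Primary: 60E15, 60C05, Secondary: 60F10, 60G42.

\section{Introduction}

Fix $d\ge2$ colors, an irreducible stochastic $d\times d$ matrix $R$, and a probability row vector $\bC_0$, which may have zero entries. The color $X_k$ of the $k$th draw is chosen with probabilities $p_k$, and the corresponding row of $R$ is added to the urn:
\[
p_k=\bC_{k-1}/k,\qquad \bC_k=\bC_{k-1}+R(X_k,\cdot).
\]
The history $X=(X_1,\dots,X_n)$ has the law $\mu(x)=\prod_{k\le n}p_k(x_k)$. We write $\Omega$ for the set of words $x$ with $\mu(x)>0$, and $\cF_k=\sigma(X_1,\dots,X_k)$.

By the strong law, $p_k$ converges almost surely to the stationary distribution of $R$, which is strictly positive. The fluctuations depend on the eigenvalues other than $1$, called nonprincipal (see Janson \cite{janson}). Let $\lambda<1$ be their largest real part, and let $\ell$ be the largest size of a Jordan block among the eigenvalues with real part $\lambda$. Put
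\[
(D_n,\,K_n)=
\begin{cases}
\big(n,\ \ 1\big),&\lambda<1/2,\\
\big(n\log^{2\ell-1}(en),\ \ \log^{2\ell}(en)\big),&\lambda=1/2,\\
\big(n^{2\lambda}\log^{2\ell-2}(en),\ \ n^{2\lambda-1}\log^{2\ell-2}(en)\big),&\lambda>1/2.
\end{cases}
\]
The usual scaling for $\bC_n-E\bC_n$ is $\sqrt{D_n}$.

For independent variables, exponential bounds are known for a much wider class of functions than sums. Many of them come from three inequalities (see Boucheron, Lugosi and Massart \cite{blm}). Let $\Ent f=Ef\log f-Ef\log Ef$ for $f\ge0$. Let $E_k$, $\Var_k$, $\Ent_k$ be taken conditionally on all the variables except $X_k$, and set
\[
\cE_k(g)=E\Var_kg,\qquad \cH_k(f)=E\Ent_kf.
\]
Let $V_n,A_n,L_n$ be the least constants such that, for all $g$ and all $f\ge0$,
\[
\Var g\le V_n\sum_{k=1}^n\cE_k(g),\qquad
\Ent f\le A_n\sum_{k=1}^n\cH_k(f),\qquad
\Ent g^2\le L_n\sum_{k=1}^n\cE_k(g).
\]
These are the Efron-Stein (or Poincar\'e), entropy tensorization and logarithmic Sobolev inequalities. One always has $V_n\le A_n\le L_n$ \cite[Proposition 1.1]{cmt}, and $V_n=A_n=1$ under independence. Our main result, Theorem \ref{main}, states that for every urn as above
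\[
V_n\asymp A_n\asymp K_n,\qquad
L_n\asymp
\begin{cases}
K_n&\text{if }R(a,a)>0\text{ for all }a,\\
K_n+\log n&\text{otherwise,}
\end{cases}
\]
with implied constants depending only on $R$ and $\bC_0$. Thus throughout the range $\lambda<1/2$, and nowhere else, entropy tensorizes over the draws as if they were independent, up to a constant factor.

Earlier deviation bounds for urns mostly concern the composition $\bC_n$. Dasgupta \cite{dasgupta}, whose paper is our starting point, obtains Azuma-Hoeffding bounds for two and three colors with real eigenvalues, by expanding linear combinations of the colors in martingale differences. See also Kuba and Sulzbach \cite{kuba} for two colors. Janson \cite{moments} bounds all moments of $\bC_n-E\bC_n$ on the scale $\sqrt{D_n}$. Large deviation principles are proved by Franchini \cite{franchini}, Budhiraja and Waterbury \cite{bw}, and Budhiraja, Waterbury and Zoubouloglou \cite{bwz}. A Poincar\'e inequality for the elephant random walk, a two color case, is the subject of \cite{papa}. We know that paper only by its title, and claim no priority for the variance bound in that case.

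For general dependent variables, Samson \cite{samson} proves convex concentration under a mixing condition. Entropy tensorization is proved under weak dependence or contraction conditions by Caputo, Menz and Tetali \cite{cmt}, Marton \cite{marton}, and Caputo and Salez \cite{cs}. These conditions control the influence of one variable on the others in the worst configuration, and they are not designed to detect a threshold given by the eigenvalues of $R$. In an urn every draw interacts with every other draw, and the conditional probabilities need not be bounded below.

Our proof cuts a history at the last time at which it is atypical. After this time the drift created by a change of measure satisfies a nearly linear backward equation, which is solved by the matrix form of the products in \cite{dasgupta}. This step is modeled on the martingale proof of logarithmic Sobolev inequalities by Capitaine, Hsu and Ledoux \cite{chl}. We then show that the cutting time is itself controlled by the forms $\cE_k$. The cut is made with a partition of unity, as in the IMS localization formula for Schr\"odinger operators \cite[Section 3.1]{cfks}.

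Section 2 treats linear combinations, which give the lower bounds. Sections 3 and 4 treat the draws after and before the cut. Section 5 combines them and proves the main theorem, and Section 6 derives deviation bounds. Throughout, $C$ and $c$ are positive constants that may change from line to line, and $m_*$ is a threshold that is increased finitely many times. In the theorems all constants depend only on $R$ and $\bC_0$. Time indices in sums and products are at most $n$.

\section{Linear combinations}

For a column vector $v$ let $|v|=\max_{a,b}|v(a)-v(b)|$. This is a norm modulo constant vectors, and $|Rv|\le|v|$. On this quotient space $R$ has exactly the nonprincipal eigenvalues. For $1\le k<j$, the series for $\log(I+R/i)$ gives
\begin{equation}\label{pi}
\Pi_{k,j}:=\prod_{k<i<j}\Big(I+\frac Ri\Big)=(j/k)^R\big(I+O(1/k)\big),
\end{equation}
where the error is a power series in $R$. By the Jordan form, as in \cite[Lemma 6.1]{moments},
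\begin{equation}\label{gamma}
|\Pi_{k,j}v|\le C\,\Gamma(j/k)|v|,\qquad \Gamma(s):=s^\lambda(1+\log s)^{\ell-1}.
\end{equation}
For a nonnegative sequence $e=(e_k)$ put
\[
(Te)_k=e_k+\sum_{j>k}\Gamma(j/k)\frac{e_j}{j}.
\]
Since $\lambda<1$, comparison with integrals gives
\begin{equation}\label{l1}
\sum_k(Te)_k\le C\sum_ke_k,\qquad\text{and}\qquad (Te)_k\le \frac Ck\ \text{ if }e_j\le \frac1j\text{ for all }j.
\end{equation}
The threshold $1/2$ appears when we sum squares. Let $\gamma=\max(\lambda,0)<1$.

\begin{proposition}\label{weights}
There are weights $\kappa_1,\dots,\kappa_n$ such that
\begin{equation}\label{hardy}
1\le\kappa_k\le k^\gamma,\qquad \sum_k(Te)_k^2\le C\sum_k\kappa_ke_k^2\quad\text{for all }e\ge0.
\end{equation}
One choice of them satisfies $\max_k\kappa_k\le K_n$, and a second choice satisfies $\sum_k\kappa_k\le 2D_n$.
\end{proposition}

{\bf Proof:} If $\lambda<1/2$, take $\kappa_k=1$ and choose $\gamma<\lambda'<1/2$. The off-diagonal kernel of $T$ is at most $Cj^{\lambda'-1}k^{-\lambda'}$. Schur's test applies, because
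\[
\sum_{j>k}j^{\lambda'-1}k^{-\lambda'}j^{-1/2}\le Ck^{-1/2},\qquad
\sum_{k<j}j^{\lambda'-1}k^{-\lambda'}k^{-1/2}\le Cj^{-1/2}.
\]
If $\lambda\ge1/2$, we use $\sum_{k<j}\Gamma(j/k)^2\le CD_j$ and the Cauchy-Schwarz inequality to get
\[
\sum_k\Big(\sum_{j>k}\Gamma(j/k)\frac{e_j}j\Big)^2\le C\Big(\sum_j\frac{D_j}{j^2\kappa_j}\Big)\sum_j\kappa_je_j^2.
\]
The first sum on the right is bounded for $\kappa_j=K_n$. It is bounded for $\kappa_j=j^\lambda$, since $\lambda<1$. When $\lambda=1/2$ it is also bounded for $\kappa_j=D_n/\sqrt{nj}$. Hence it is bounded for the minimum of any two of these sequences. We take $\kappa_j=\min(K_n,j^\lambda)$, except that for the second choice with $\lambda=1/2$ we take $\kappa_j=\min(D_n/\sqrt{nj},j^\lambda)$. Note that $nK_n=D_n$ when $\lambda\ne1/2$. \hfill$\Box$

\medskip
From now on $\kappa$ is either of these choices, and $\cE(g)=\sum_k\kappa_k\cE_k(g)$. The next proposition shows that neither order can be lowered.

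\begin{proposition}\label{lower}
For large $n$ there is a real function $g=\sum_kv_k(X_k)$ with $\max_k|v_k|\le1$ and $\Var g\ge cD_n$. There is also one with $\sum_k|v_k|^2\le1$ and $\Var g\ge cK_n$.
\end{proposition}

{\bf Proof:} We may use complex $v_k$, since the real or the imaginary part of $g$ carries half of its variance. For $j>k$ we have $E(v_j(X_j)|\cF_k)=\bC_k\Pi_{k,j}v_j/j$. So the $k$th martingale difference of $g$ is $z_k(X_k)-p_kz_k$, where
\[
z_k=v_k+\sum_{j>k}R\,\Pi_{k,j}v_j/j.
\]
Its conditional variance is at least $\frac12|z_k|^2\min_ap_k(a)$. By the strong law, $\Var g\ge c\sum_{k\ge k_0}|z_k|^2$ for a fixed $k_0$.

Suppose $\lambda<1/2$. Take $v_j=v$ for $j>(1-\varepsilon)n$ and $v_j=0$ otherwise, where $|v|=1$. If $\varepsilon$ is small and fixed, then $|z_k|\ge1/2$ for $k>(1-\varepsilon)n$. Hence $\Var g\ge cn$.

Suppose $\lambda\ge1/2$. Choose an eigenvalue $\Lambda$ with real part $\lambda$ and a Jordan vector $\zeta$ such that $\xi=(R-\Lambda I)^{\ell-1}\zeta$ is an eigenvector for $\Lambda$. Then $|\xi|>0$, and by (\ref{pi})
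\[
R\,\Pi_{k,j}\zeta=(j/k)^\Lambda\Big\{\frac{\Lambda+O(1/k)}{(\ell-1)!}\log^{\ell-1}(j/k)\,\xi+O(\log^{\ell-2}n)\Big\},
\]
the last term being absent if $\ell=1$. Increase $k_0$ so that the error $O(1/k)$ is at most $|\Lambda|/2$ for $k\ge k_0$. Take $v_j=(n/j)^\Lambda\zeta$ for $j>n/2$ and $v_j=0$ otherwise. Then $|v_j|\le C$, and $|z_k|\ge c(n/k)^\lambda\log^{\ell-1}n$ for $k_0\le k\le\sqrt n$. Hence $\Var g\ge cD_n$.

This proves the first assertion, and division by $\sqrt n$ gives the second when $\lambda\ne1/2$. For $\lambda=1/2$ take $v_j=(n/j)^\Lambda\zeta$ for all $j$. Then $\sum_j|v_j|^2\le Cn\log n$, while $|z_k|\ge c(n/k)^{1/2}\log^\ell n$ for $k_0\le k\le\sqrt n$. So $\Var g\ge cn\log^{2\ell+1}n$, and we normalize. \hfill$\Box$

\section{The late draws}

For $x\in\Omega$, let $x^{k,b}$ be the word obtained by replacing $x_k$ with $b$. With all $p_j$ evaluated at $x$,
\begin{equation}\label{ratio}
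\frac{\mu(x^{k,b})}{\mu(x)}=\frac{p_k(b)}{p_k(x_k)}\prod_{j>k}\Big(1+\frac{R(b,x_j)-R(x_k,x_j)}{jp_j(x_j)}\Big).
\end{equation}
To first order, the later draws therefore act on the $k$th draw through the vector
\[
h_k(a)=\sum_{j>k}\frac{R(a,x_j)}{jp_j(x_j)}.
\]
We regard a history as atypical at time $k$ if $|h_k|$ is large or some color is scarce. Given $0<\eta\le1/2$ and $0<\delta\le1$, define
\[
\beta_k=\max\Big\{\frac{|h_k|}{\delta},\ \frac{\eta}{\min_ap_{k+1}(a)}\Big\}\in[0,\infty],\qquad k\le n.
\]
Put $G_m=\{x\in\Omega:\beta_k\le1\text{ for }m\le k\le n\}$ for $m<n$, and $G_n=\Omega$. In both cases, on $G_m$ we have $p_j\ge\eta$ coordinatewise for $m<j\le n$, and $|h_k|\le\delta$ for $m\le k\le n$. Recall that $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$. So for $x\in G_m$, $k\ge m\ge\eta^{-2}$ and all colors $a,b$,
\begin{equation}\label{expand}
\Big|\log\prod_{j>k}\Big(1+\frac{R(b,x_j)-R(a,x_j)}{jp_j(x_j)}\Big)-h_k(b)+h_k(a)\Big|\le\frac1{\eta^2k}.
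\end{equation}
The constants in this section may depend on $\eta$, which is specified in (\ref{eta}) in terms of $R$ alone.

\begin{proposition}\label{late}
Given $\eta$, there are $\delta$ and $m_*$ such that, if $m_*\le m\le n$ and $g$ vanishes outside $G_m$, then
\begin{align}
E\Ent(g^2|\cF_m)&\le C\sum_{k>m}\kappa_k\cE_k(g)+\frac Cm\,Eg^2,\label{late1}\\
m\,E\big(g^2|h_m|^2\big)&\le C\sum_{k>m}\kappa_k\cE_k(g)+C\,Eg^2.\label{late2}
\end{align}
\end{proposition}

{\bf Proof:} No constant in this proof depends on $\delta$. Assume $m\ge\max(\eta^{-2},\delta^{-1})$ and $Eg^2=1$. Let $\nu=g^2\mu$, with expectation $\tE$. All statements below hold $\nu$-almost surely. For $k>m$ let $q_k$ be the $\nu$-law of $X_k$ given $\cF_{k-1}$, and let $y_k$ be the column vector with entries $q_k(a)/p_k(a)$. Put
\[
Y=\sum_{k>m}\tE|y_k|^2,\qquad S=\sum_{k>m}\kappa_k\cE_k(g).
\]
We have $\sum_aq_k(a)\log y_k(a)\le\sum_ap_k(a)(y_k(a)-1)^2\le|y_k|^2$. By the chain rule for relative entropy,
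\begin{equation}\label{chain}
E\Ent(g^2|\cF_m)\le Y.
\end{equation}

Let $\mu_k$ and $\nu_k$ be the laws of $X_k$ given all the other draws, under $\mu$ and $\nu$ respectively. Put
\[
e_k=\sum_a|\nu_k(a)-\mu_k(a)|=\frac{E_k|g^2-E_kg^2|}{E_kg^2}.
\]
If $g'$ is a conditionally independent copy of $g$, the numerator is at most $E_k|g-g'||g+g'|\le(8\Var_kg\,E_kg^2)^{1/2}$. Hence
\begin{equation}\label{hell}
\tE e_k^2\le8\,\cE_k(g).
\end{equation}
By (\ref{ratio}) and (\ref{expand}), $\mu_k(b)$ is proportional to $p_k(b)e^{h_k(b)+O(1/k)}$. Since $|h_k|\le1$, this gives $\mu_k/p_k=1+h_k-p_kh_k+O(|h_k|^2+1/k)$. Define $\Delta_k=\nu_k/p_k-h_k$. As $q_k=\tE(\nu_k|\cF_{k-1})$, we obtain
\begin{equation}\label{yk}
y_k=\tE(h_k+\Delta_k|\cF_{k-1}),\qquad |\Delta_k|\le C\big(e_k+|h_k|^2+1/k\big).
\end{equation}

Under $\nu$, the $j$th term of $h_k$ has conditional mean $Ry_j/j$ given $\cF_{j-1}$, and its entries lie in $[0,1/(\eta j)]$. So for $k\ge m$ we can write $h_k=\bar h_k+M_k$, where
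\begin{equation}\label{doob}
\bar h_k=\sum_{j>k}\frac{Ry_j}j,\qquad \tE(M_k|\cF_k)=0,\qquad \tE(|M_k|^2|\cF_k)\le \frac Ck.
\end{equation}
Thus (\ref{yk}) is the backward equation $y_k=\tE(\Delta_k+\sum_{j>k}Ry_j/j\,|\,\cF_{k-1})$. To solve it, define $z_k=\Delta_k+U_k$ and $U_k=\sum_{j>k}Rz_j/j$, starting from $k=n$. Backward induction gives $y_k=\tE(z_k|\cF_{k-1})$. Also $U_{k-1}=(I+R/k)U_k+R\Delta_k/k$ and $U_n=0$. Therefore
\[
y_k=\tE\Big(\Delta_k+\sum_{j>k}\frac1j\,\Pi_{k,j}R\Delta_j\,\Big|\,\cF_{k-1}\Big).
\]
Put $s_j=|\bar h_j|^2$ for $j>m$, and $e_j=s_j=0$ for $j\le m$. By (\ref{gamma}), (\ref{yk}), (\ref{doob}) and the second part of (\ref{l1}),
\begin{equation}\label{solved}
|y_k|\le C\,\tE\big((Te)_k+(Ts)_k\,\big|\,\cF_{k-1}\big)+C/k.
\end{equation}

The quadratic term $Ts$ will be estimated with (\ref{l1}), which needs no weights. By the dual form of Hardy's inequality, $\sum_js_j\le4\sum_{j>m}|y_j|^2$. Hence $\sum_k\tE(Ts)_k\le CY$. From (\ref{yk}) and $|h_k|\le\delta$ we also have $|y_k|\le C_1\delta+C\tE(e_k|\cF_{k-1})$ for some constant $C_1$. Set
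\[
\hat y_k=\min(|y_k|,C_1\delta),\qquad \hat Y=\sum_{k>m}\tE\hat y_k^2.
\]
Then $Y\le2\hat Y+CS$ by (\ref{hell}). Multiply (\ref{solved}) by the $\cF_{k-1}$-measurable variable $\hat y_k$, take expectations and sum. By (\ref{hardy}), (\ref{hell}) and the Cauchy-Schwarz inequality,
\[
\hat Y\le C\hat Y^{1/2}\big(S^{1/2}+m^{-1/2}\big)+C\delta Y.
\]
It follows that $Y\le C(S+1/m)+C\delta Y$. We choose $\delta$ so that the last term is at most $Y/2$, and get $Y\le C(S+1/m)$. With (\ref{chain}) this proves (\ref{late1}). Finally $|\bar h_m|^2\le m^{-1}\sum_{j>m}|y_j|^2$, so (\ref{doob}) gives $m\tE|h_m|^2\le2Y+C$. This proves (\ref{late2}). \hfill$\Box$

\section{The early draws}

Before time $m$, a word of $G_m$ may pass through compositions in which some colors are nearly absent, and (\ref{expand}) is not available there. A one-sided bound survives. Call the position $k$ a \emph{repeat} if $x_k\in\{x_1,\dots,x_{k-1}\}$. Write $\mu(x_{\le m})=\prod_{k\le m}p_k(x_k)$, and put
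\[
J_k(x)=-\log P(X_k=x_k\,|\,X_j=x_j\text{ for all }j\ne k).
\]

\begin{proposition}\label{early}
Let $m_*\le m\le n$ and $x\in G_m$, and put $t_k=\sum_{k<j\le m}R(x_k,x_j)/(jp_j(x_j))$. Then $\sum_{k\le m}t_k\le m$, and for every repeat $k\le m$ and every color $b$,
\begin{equation}\label{flip}
\mu(x^{k,b})\ge e^{-2-2t_k}\,\frac{p_k(b)}{p_k(x_k)}\,\mu(x).
\end{equation}
Moreover
\begin{equation}\label{info}
-\log\mu(x_{\le m})\le Cm+\sum_{k\le m}\min\{\log k,J_k(x)\}.
\end{equation}
The sum in (\ref{info}) can be omitted if the diagonal of $R$ is positive.
\end{proposition}

{\bf Proof:} We have $jp_j(x_j)=\bC_0(x_j)+\sum_{k<j}R(x_k,x_j)$. Interchanging the order of summation gives $\sum_k t_k\le m$. The same identity shows that, for a repeat $k$, each term of $t_k$ is at most $1/2$. Since $1-s\ge e^{-2s}$ on $[0,1/2]$, the factors with $k<j\le m$ in (\ref{ratio}) have product at least $e^{-2t_k}$. The factors with $j>m$ have product at least $e^{-2}$, by (\ref{expand}) at time $m$. This proves (\ref{flip}).

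Summing (\ref{flip}) over $b$ gives $-\log p_k(x_k)\le J_k+2+2t_k$ at every repeat. At every position we have $-\log p_k(x_k)\le C+\log k$, because the positive entries of $\bC_{k-1}$ are bounded below. At most $d$ positions are not repeats, so (\ref{info}) follows.

Suppose the diagonal is positive. When a color is drawn for the $i$th time, its amount in the urn is at least $ci$. If $N_a$ is the number of draws of $a$ up to time $m$, then $\mu(x_{\le m})\ge c^m\prod_aN_a!/m!\ge(c/d)^m$. \hfill$\Box$

\medskip
We next show that the set on which a color is scarce is easy to leave by changing one draw. Let $\sigma$ be the smallest positive entry of $R$, and put $\varphi(\alpha)=\frac12\sigma\alpha e^{-2-16/\alpha}$. Define
\begin{equation}\label{eta}
\alpha_1=\frac1d,\qquad \alpha_{i+1}=\frac{\alpha_i\varphi(\alpha_i)}{32d^3},\qquad \eta=\frac{\sigma\alpha_d}{16d}.
\end{equation}
This fixes $\eta$, and Proposition \ref{late} then fixes $\delta$.

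Write $x\sim_kx'$ if $x,x'\in\Omega$ differ exactly at position $k$. With constants depending only on $d$,
\begin{equation}\label{form}
\cE_k(g)\asymp\sum_{x\sim_kx'}\min\{\mu(x),\mu(x')\}\,(g(x)-g(x'))^2.
\end{equation}
The upper bound on $\cE_k(g)$ follows by writing the conditional variance as a sum over pairs. The lower bound follows from $(g(x)-g(x'))^2\le2(g(x)-E_kg)^2+2(g(x')-E_kg)^2$.

\begin{proposition}\label{scarce}
If $m_*\le m\le n$ and $g$ vanishes outside $G_m$, then
\[
E\big(g^2;\ \min_ap_{m+1}(a)<4\eta\big)\le\frac12Eg^2+\frac Cm\sum_{\alpha_dm/2<k\le m}\cE_k(g).
\]
\end{proposition}

{\bf Proof:} Take $m_*\ge8/\alpha_d$. Let $x\in G_m$ satisfy $\min_ap_{m+1}(a)<4\eta$, and let $N_a$ be as above. Some color has $N_a<\alpha_dm$, for otherwise $p_{m+1}\ge\sigma\alpha_d/2\ge4\eta$. Some color has $N_a\ge\alpha_1m$. By irreducibility, the graph of $R$ has a directed path with at most $d$ vertices from the latter color to the former. Along this path we find $i<d$ and colors $a,b$ with
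\[
R(a,b)>0,\qquad N_a\ge\alpha_im,\qquad N_b<\alpha_{i+1}m.
\]
Let $B_{i,b}$ be the set of $x\in G_m$ for which this holds with some $a$.

For $x\in B_{i,b}$ fix such an $a$. Consider the positions $k\le m$ that carry $a$ and are preceded by at least $\alpha_im/2$ draws of $a$. There are at least $\alpha_im/2-1$ of them. They are repeats, and satisfy $k>\alpha_dm/2$ and $p_k(b)\ge\sigma\alpha_i/2$. At most $\alpha_im/8$ of them have $t_k>8/\alpha_i$, so at least $\alpha_im/4$ remain. For each remaining $k$, (\ref{flip}) shows that $x'=x^{k,b}$ satisfies $\mu(x')\ge\varphi(\alpha_i)\mu(x)$. Since $\varphi(\alpha_i)\le1$,
\[
\varphi(\alpha_i)\mu(x)g(x)^2\le2\min\{\mu(x),\mu(x')\}(g(x)-g(x'))^2+2\mu(x')g(x')^2.
\]
Sum over these pairs $(x,k)$. A word $x'$ that arises has at most $\alpha_{i+1}m+1\le2\alpha_{i+1}m$ letters $b$ up to time $m$. So it arises from at most $2d\alpha_{i+1}m$ pairs. By (\ref{form}),
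\[
\frac{\alpha_im}4\,\varphi(\alpha_i)\,E(g^2;B_{i,b})\le C\sum_{\alpha_dm/2<k\le m}\cE_k(g)+4d\alpha_{i+1}m\,Eg^2.
\]
After division by $\alpha_im\varphi(\alpha_i)/4$, the coefficient of $Eg^2$ is $1/(2d^2)$ by (\ref{eta}). There are fewer than $d^2$ pairs $(i,b)$, and we sum over them. \hfill$\Box$

\section{General functions}

We now split an arbitrary function into pieces to which the last two sections apply. Let $r\ge m_*$ be a multiple of $d$ with $r>d$, and suppose $n>r$. The value of $r$ is fixed in the proof of Proposition \ref{poincare}, and until then no constant depends on it. Put $\tau=\eta\delta/16$ and
\[
m_0=r,\qquad m_{i+1}=\min\{n,\lceil(1+\tau)m_i\rceil\}.
\]
We stop at the first index $i_*$ with $m_{i_*-1}=n$, so that also $m_{i_*}=n$.

\begin{proposition}\label{partition}
There is a function $\chi=(\chi_0,\dots,\chi_{i_*})$ on $\Omega$ with $\sum_i\chi_i^2=1$ such that

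(a) $\chi_i$ vanishes outside $G_{m_i}$;

(b) if $i\ge1$ and $\chi_i(x)\ne0$, then $\beta_{m_i}(x)>1/4$;

(c) if $x\sim_kx'$, then $\|\chi(x)-\chi(x')\|_2\le\epsilon_k:=C\log(ek)/k$.
\end{proposition}

{\bf Proof:} Take $m_*\ge1/\tau$. Suppose that $m_{i-1}\le k\le l\le m_i$ and $\min(\beta_k,\beta_l)\le1$. Since $\|p_{j+1}-p_j\|_\infty\le1/(j+1)$, the vectors $p_j$ with $k<j\le l+1$ are within $2\tau$ of each other. Hence they are all at least $\eta/2$. So $|h_k-h_l|\le4\tau/\eta$, and the two values of $\eta/\min p$ also differ by at most $4\tau/\eta$. Thus
\begin{equation}\label{slow}
|\beta_k-\beta_l|\le1/4.
\end{equation}

Let $\theta$ equal $0$ on $[0,1/2]$, equal $\pi/2$ on $[3/4,\infty]$, and be linear in between. For $1\le i\le i_*$ put $\theta_i=\theta(\beta_{m_{i-1}})$, and define
\[
\chi_0=\prod_{j\ge1}\cos\theta_j,\qquad \chi_i=\sin\theta_i\prod_{j>i}\cos\theta_j.
\]
The squares add up to $1$. If $\prod_{j>i}\cos\theta_j(x)\ne0$, then $\beta_{m_j}(x)<3/4$ for $i\le j<i_*$, so $x\in G_{m_i}$ by (\ref{slow}). For $i=i_*$ recall that $G_n=\Omega$. This gives (a). If $\sin\theta_i\ne0$ then $\beta_{m_{i-1}}>1/2$, and (\ref{slow}) gives (b).

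The vector $\chi$ is the last of the unit vectors defined by $\chi^{(0)}=1$ and $\chi^{(i)}=(\chi^{(i-1)}\cos\theta_i,\ \sin\theta_i)$. By induction and the triangle inequality,
\[
\|\chi(x)-\chi(x')\|_2\le\sum_{i\ge1}|\theta_i(x)-\theta_i(x')|\prod_{j>i}\cos\theta_j(x).
\]
Let $x\sim_kx'$, consider a nonzero term of this sum, and put $m=m_{i-1}$. Then $x\in G_{m_i}$, and one of the two words has $\beta_m<3/4$. The vectors $p_j(x)$ and $p_j(x')$ agree for $j\le k$, and differ by at most $1/j$ for $j>k$. So for both words $p_{m+1}\ge\eta/4$, and $p_j\ge\eta/4$ for $m<j\le n$. The $j$th term of $h_m$ is then unchanged for $j<k$, changes by $O(1/k)$ for $j=k$, and changes by $O(j^{-2})$ for $j>k$. Hence $|\beta_m(x)-\beta_m(x')|\le C/\max(k,m)$. The $m_i$ grow geometrically, apart from the last two, so summing over $i$ gives (c). \hfill$\Box$

\medskip
For any function $g$ write $g_i=g\chi_i$. By (c), for $x\sim_kx'$,
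\[
\sum_i(g_i(x)-g_i(x'))^2\le2(g(x)-g(x'))^2+2\epsilon_k^2g(x)^2.
\]
So by (\ref{form}),
\begin{equation}\label{ims}
\sum_i\cE_k(g_i)\le C\cE_k(g)+C\epsilon_k^2\,Eg^2.
\end{equation}
For $i\ge1$ and $m=m_i$, property (b) gives
\begin{equation}\label{twocases}
Eg_i^2\le16\delta^{-2}E\big(g_i^2|h_m|^2\big)+E\big(g_i^2;\ \min_ap_{m+1}(a)<4\eta\big).
\end{equation}
By (\ref{late2}) and Proposition \ref{scarce}, the right side is at most $C\cE(g_i)/m+(1/2+C/m)Eg_i^2$. For $m_*$ large we conclude that
\begin{equation}\label{cut}
m_i\,Eg_i^2\le C\sum_k\kappa_k\cE_k(g_i),\qquad i\ge1.
\end{equation}
This is the control of the cutting time. Since $\kappa_k\le k^\gamma$ and $\sum_{k\ge1}k^\gamma\epsilon_k^2<\infty$, the estimates (\ref{late1}), (\ref{ims}) and (\ref{cut}) give
\begin{equation}\label{key}
\sum_{i\ge0}E\Ent(g_i^2|\cF_{m_i})+\sum_{i\ge1}m_i\,Eg_i^2\le C\big(\cE(g)+Eg^2\big).
\end{equation}
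To remove the term $Eg^2$ we need the variance inequality.

\begin{proposition}\label{poincare}
For all $n$ and all $g$, $\ \Var g\le C\cE(g)$.
\end{proposition}

{\bf Proof:} By irreducibility the colors can be ordered so that the word $a_1\cdots a_d$ has positive probability. Let $w_*$ be this word repeated $r/d$ times. Suppose $n>r$, and let $\Omega_*$ be the set of words in $\Omega$ that begin with $w_*$.

We first work on $\Omega_*$. Let $u$ vanish outside a subset of $\Omega_*$ whose conditional probability given $\Omega_*$ is at most $1/2$. On $\Omega_*$ we have $p_{m+1}\ge\sigma r/(2dm)$ for $m\ge r$. By (\ref{eta}), the last term of (\ref{twocases}) for $u_i$ therefore vanishes unless $\alpha_dm/2>r$. So the proof of (\ref{cut}) for $u_i$ uses only the terms with $k>r$. For the piece $u_0$, Jensen's inequality gives $E\Ent(u_0^2|\cF_r)\ge(\log2)Eu_0^2$, and we apply (\ref{late1}). For large $r$, these bounds and (\ref{ims}) give
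\[
Eu^2\le C\sum_{i\ge0}\sum_{k>r}\kappa_k\cE_k(u_i)\le C\sum_{k>r}\kappa_k\cE_k(u)+C\Big(\sum_{k>r}k^\gamma\epsilon_k^2\Big)Eu^2.
\]
For large $r$ the last term is at most $Eu^2/2$. Subtract from $g$ its conditional median on $\Omega_*$, and take $u=g_\pm1_{\Omega_*}$. Since $\cE_k(u)\le\cE_k(g)$ for $k>r$, we obtain
\begin{equation}\label{star}
E(g^2;\Omega_*)\le C\cE(g).
\end{equation}
Next, (\ref{key}) gives $\sum_{i\ge1}Eg_i^2\le(C/r)(\cE(g)+Eg^2)$. We now fix $r$, large enough for the above and for $C/r\le1/2$. Then
\begin{equation}\label{core}
Eg^2\le\cE(g)+2E(g^2;G_r).
\end{equation}

It remains to compare $G_r$ with $\Omega_*$. Call a word of length $r$ \emph{full} if it has positive probability and makes every entry of $\bC_r$ positive. Let $x=(w,z)\in G_r$, where $w$ has length $r$. Then $w$ is full. For any full $w'$,
\[
\frac{\mu(w',z)}{\mu(w,z)}=\frac{\mu(w')}{\mu(w)}\prod_{j>r}(1+s_j),\qquad s_j=\sum_{k\le r}\frac{R(w'_k,x_j)-R(w_k,x_j)}{jp_j(x_j)}.
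\]
Let $j_0=\lceil2r/\eta\rceil$. The first ratio and the factors with $j\le j_0$ are bounded below, because $w'$ is full. If $n>j_0$, then $|s_j|\le r/(\eta j)\le1/2$ for $j>j_0$, and $\sum_{j>j_0}s_j\ge-r|h_{j_0}|\ge-r$. Using $\log(1+s)\ge s-s^2$ we get $\mu(w',z)\ge c\mu(w,z)$.

By the Appendix there is a path $w=w^0,\dots,w^L=w_*$ of full words, with $L\le d^r$, in which consecutive words differ in one letter. Put $x^l=(w^l,z)$. The last bound and the Cauchy-Schwarz inequality give
\[
\mu(x)g(x)^2\le C\mu(x^L)g(x^L)^2+C\sum_{l<L}\min\{\mu(x^l),\mu(x^{l+1})\}\big(g(x^l)-g(x^{l+1})\big)^2.
\]
Sum over $z$ and over the at most $d^r$ words $w$. By (\ref{form}) and (\ref{star}), $E(g^2;G_r)\le C\cE(g)$. With (\ref{core}) this proves the proposition for $n>r$.

For any $n$, a word of $\Omega$ can be turned into $a_1\cdots a_1$ within $\Omega$ by changing its letters from the last to the first. So $\sum_k\cE_k$ is the Dirichlet form of a finite irreducible reversible chain, and $V_n\le A_n\le L_n<\infty$. This covers the finitely many $n\le r$. \hfill$\Box$

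\begin{theorem}\label{entropy}
Let $R$ be irreducible and stochastic, and let $\kappa$ be either choice of weights in Proposition \ref{weights}. For all $n$, all $g$ and all $f\ge0$,
\begin{align}
\Ent g^2&\le C\sum_k(\kappa_k+\log k)\,\cE_k(g),\label{lsi}\\
\Ent f&\le C\sum_k\kappa_k\cH_k(f).\label{at}
\end{align}
If the diagonal of $R$ is positive, the term $\log k$ can be omitted from (\ref{lsi}).
\end{theorem}

{\bf Proof:} As at the end of the last proof, we may assume $n>r$. Since $r$ is now fixed, the term $m_0Eg_0^2$ can be included on the left of (\ref{key}).

We begin with (\ref{lsi}). Entropy is convex and homogeneous, so $\Ent g^2\le\sum_i\Ent g_i^2$. With $m=m_i$ we have $E(g_i^2|\cF_m)\le Eg_i^2/\mu(X_{\le m})$, and therefore
\[
\Ent g_i^2\le E\Ent(g_i^2|\cF_m)-E\big(g_i^2\log\mu(X_{\le m})\big).
\]
We bound the last term by (\ref{info}). Since $g_i^2\le2(g_i-E_kg_i)^2+2E_kg_i^2$ and $E_kJ_k\le\log d$,
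\[
E\big(g_i^2\min\{\log k,J_k\}\big)\le2(\log k)\,\cE_k(g_i)+2(\log d)\,Eg_i^2.
\]
Sum over $k\le m_i$ and over $i$. By (\ref{ims}) and (\ref{key}),
\[
\Ent g^2\le C\sum_k(\kappa_k+\log k)\cE_k(g)+CEg^2.
\]
If the diagonal is positive, the term $\log k$ does not appear, by the last assertion of Proposition \ref{early}. Rothaus' lemma \cite[Lemma 5.1.4]{bgl} states that $\Ent g^2\le\Ent\big((g-Eg)^2\big)+2\Var g$. So the last display for $g-Eg$, together with Proposition \ref{poincare}, proves (\ref{lsi}).

For (\ref{at}) we need another argument, since $\cH_k(g^2)$ changes when a constant is added to $g$. Assume $Ef=1$, and put
\[
g=\sqrt f,\qquad u=(g-1)_+,\qquad \cH=\sum_k\kappa_k\cH_k(f).
\]
The standard inequality $\Var_k\sqrt f\le\Ent_kf$ gives $\cE(u)\le\cE(g)\le\cH$. Also $E(g-1)^2=2(1-Eg)\le2\Var g\le C\cH$. So by (\ref{key}),
\begin{equation}\label{keyu}
Eu^2+\sum_{i\ge0}\Big(E\Ent(u_i^2|\cF_{m_i})+m_iEu_i^2\Big)\le C\cH.
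\end{equation}
On $\{f>0\}$ let $Q_k=\log(f/E_kf)$. Then $\cH_k(f)=E(fQ_k-f+E_kf)$, and the integrand is nonnegative. Hence
\begin{equation}\label{steep}
E\big(f\,(Q_k-1)_+\big)\le\cH_k(f).
\end{equation}
Now
\[
\Ent f=E(f\log f-f+1)\le CE(g-1)^2+E(f\log f;\ f\ge e^4).
\]
Let $U=\{f\ge e^4\text{ and }E_kf\ge\sqrt f\text{ for all }k\}$. At a point outside $U$ with $f\ge e^4$, some $k$ satisfies $Q_k-1\ge\frac14\log f$. By (\ref{steep}) these points contribute at most $4\cH$. On $U$ we have $f\le4u^2$. So it remains to show that $\sum_iE(u_i^2\log f;U)\le C\cH$.

Fix $i$, put $m=m_i$, and let $\Phi=\log\frac12(1+f\mu(X_{\le m}))$. Then $E(e^\Phi|\cF_m)\le1$, so the variational formula for entropy gives $E(u_i^2\Phi)\le E\Ent(u_i^2|\cF_m)$. Also $\Phi+\log2\ge0$ and $\log f\le\Phi+\log2-\log\mu(X_{\le m})$. With (\ref{info}) we get
\[
E(u_i^2\log f;U)\le E\Ent(u_i^2|\cF_m)+CmEu_i^2+\sum_{k\le m}E(u_i^2J_k;U).
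\]
The first two terms are summed by (\ref{keyu}). Put $\omega_k=\sum_{i:m_i\ge k}\chi_i^2\le1$. The last terms add up to $\sum_kE(u^2\omega_kJ_k;U)$, and by (\ref{keyu})
\begin{equation}\label{omega}
\sum_kE(u^2\omega_k)=\sum_im_iEu_i^2\le C\cH.
\end{equation}

Let $\nu_k$ be the law of $X_k$ given the other draws under $f\mu$. Then $J_k=Q_k-\log\nu_k(X_k)$ on $U$. Since $u^2\le f$, (\ref{steep}) gives
\[
E(u^2\omega_kQ_k;U)\le E(u^2\omega_k)+\cH_k(f).
\]
For the other part, fix all the draws except the $k$th, and suppose that the resulting set of at most $d$ words meets $U$. Then $E_kf\ge e^2>4$. As $f\le2u^2+2$, it follows that $E_kf\le4E_ku^2$. Hence
\[
E_k\big(-u^2\log\nu_k(X_k)\big)\le E_k\big(-f\log\nu_k(X_k)\big)\le(\log d)\,E_kf\le4(\log d)\,E_ku^2.
\]
By Proposition \ref{partition}(c), any two words of this set satisfy $\omega_k(x)\le2\omega_k(x')+2\epsilon_k^2$. Therefore
\[
E\big(-u^2\omega_k\log\nu_k(X_k);U\big)\le CE\big(u^2(\omega_k+\epsilon_k^2)\big).
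\]
Summing both parts over $k$, and using (\ref{keyu}) and (\ref{omega}), proves (\ref{at}). \hfill$\Box$

\medskip
We can now determine the three constants.

\begin{theorem}\label{main}
Let $R$ be an irreducible stochastic matrix with $d\ge2$, and let $\bC_0$ be a probability vector. Then for $n\ge2$, with implied constants depending only on $R$ and $\bC_0$,
\[
V_n\asymp A_n\asymp K_n,\qquad
L_n\asymp
\begin{cases}
K_n&\text{if }R(a,a)>0\text{ for all }a,\\
K_n+\log n&\text{otherwise.}
\end{cases}
\]
\end{theorem}

{\bf Proof:} The upper bounds follow from $V_n\le A_n$ and Theorem \ref{entropy} with $\kappa_k\le K_n$.

For $n\ge2$ the variable $X_n$ is not constant, since $\bC_1$ has at least two positive entries. Functions of $X_n$ alone then show that $V_n\ge1$, so for the lower bounds we may take $n$ large. For $g=\sum_kv_k(X_k)$ we have $\cE_k(g)\le|v_k|^2$. Thus Proposition \ref{lower} gives $L_n\ge A_n\ge V_n\ge cK_n$.

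Finally suppose $R(a,a)=0$, and let $x=a_1\cdots a_d\,a\cdots a\in\Omega$. The amount of color $a$ stays bounded along this word, so $\mu(x)\le C^n/n!$. The indicator $g$ of $x$ satisfies $\Ent g^2=-\mu(x)\log\mu(x)$ and $\sum_k\cE_k(g)\le n\mu(x)$. Hence $L_n\ge\log n-C$. \hfill$\Box$

\medskip
{\bf Remark:} Suppose instead that the urn starts with one ball of color $a$, and that each step adds one ball whose color is sampled from the row of $R$ indexed by the drawn ball. The sequence of added colors has the law $\mu$ with $\bC_0=R(a,\cdot)$, so the theorem applies to it. This includes the steps of the elephant random walk with memory parameter $p\in[0,1)$, given its first step. There $\lambda=2p-1$, and $A_n$ has order $1$, $\log^2n$ or $n^{4p-3}$ according as $p<3/4$, $p=3/4$ or $p>3/4$.

\section{Deviation bounds}

With (\ref{at}) in hand, the entropy method applies as in the independent case. The deductions in this section are the standard ones from \cite[Chapters 6 and 7]{blm}. For a nonempty set $B$ of words, Talagrand's convex distance \cite{talagrand} is
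\[
d_T(x,B)=\sup_{\alpha\in[0,\infty)^n,\ \|\alpha\|_2\le1}\ \min_{x'\in B}\ \sum_k\alpha_k1_{\{x_k\ne x'_k\}}.
\]

\begin{theorem}\label{conc}
Under the assumptions of Theorem \ref{main} the following hold.

(a) If $F$ changes by at most $1$ when one draw is changed, then for $t>0$
\[
P(|F-EF|>t)\le2e^{-ct^2/D_n}.
\]

(b) For every nonempty $B\subset\Omega$,
\[
P(X\in B)\;E\exp\big(c\,d_T(X,B)^2/K_n\big)\le1.
\]

(c) Let $S_n$ be an $\mathbb{R}^q$-valued function of the first $n$ draws that moves by at most $D_n^{-1/2}$ in Euclidean norm when one draw is changed. If $S_n\to S$ in law, then $\Ent\big(\phi(S)^2\big)\le CE\|\nabla\phi(S)\|_2^2$ for all smooth compactly supported $\phi$.

The orders $D_n$ in (a) and $K_n$ in (b) cannot be lowered.
\end{theorem}

{\bf Proof:} If the conditional range of $F$, given all draws but the $k$th, has length at most $b$, then $\Ent_ke^{F}\le\frac18b^2E_ke^{F}$ \cite[Section 6.1]{blm}. For (a) we use (\ref{at}) with the second choice of weights, and get $\Ent e^{sF}\le Cs^2D_nEe^{sF}$ for all real $s$. Herbst's argument gives $\log Ee^{s(F-EF)}\le Cs^2D_n$, and Markov's inequality gives (a).

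For (b), let $Z=d_T(X,B)^2$, and let $Z_k$ be its minimum over the $k$th letter. The deterministic bounds $0\le Z-Z_k\le1$ and $\sum_k(Z-Z_k)^2\le4Z$ are proved in \cite[Section 7.4]{blm}. For $|s|\le1$,
\[
\Ent_ke^{sZ}\le E_k\big(s(Z-Z_k)e^{sZ}-e^{sZ}+e^{sZ_k}\big)\le s^2E_k\big((Z-Z_k)^2e^{sZ}\big).
\]
With $a=4A_n\ge4$ we obtain $\Ent e^{sZ}\le as^2E(Ze^{sZ})$. For $\psi(s)=\log Ee^{sZ}$, this says that $(1/s-a)\psi(s)$ is nonincreasing on $[-1,1]$. Comparing $s=-1/a$ with $s=1/(3a)$ gives
\[
\psi(1/(3a))\le-\psi(-1/a)\le-\log P(X\in B).
\]
Since $A_n\le CK_n$, this is (b).

For (c), let $F=\log(\phi^2+\varepsilon)$, which is bounded and has bounded derivatives. The conditional range of $F(S_n)$ has length at most $D_n^{-1/2}(\|\nabla F(S_n)\|_2+o(1))$, uniformly in $k$ and in the word. As in (a),
\[
\Ent e^{F(S_n)}\le CE\big(e^{F(S_n)}\|\nabla F(S_n)\|_2^2\big)+o(1)\le4CE\|\nabla\phi(S_n)\|_2^2+o(1).
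\]
Let $n\to\infty$ and then $\varepsilon\to0$.

If (a) holds with $D$ in place of $D_n$, the first function in Proposition \ref{lower} has variance at most $CD$. Suppose (b) holds with $K$ in place of $K_n$, and let $g$ be the second function there, with median $M$. Then $g-M\le d_T(\cdot,\{g\le M\})$, and similarly for $-g$. So $\Var g\le CK$. This proves the last assertion. \hfill$\Box$

\medskip
{\bf Remark:} For linear combinations of the color counts, (a) gives bounds of the kind in \cite{dasgupta} for any number of colors. That special case also follows from Azuma's inequality and the matrix estimates in \cite{moments}. Part (c) applies to the limit laws of large urns. Suppose that $\lambda>1/2$, $\ell=1$, and $R\xi=\Lambda\xi$ with $\Lambda$ of real part $\lambda$. The almost sure limit of $n^{-\Lambda}\bC_n\xi$ (see \cite{janson}) then satisfies a Euclidean logarithmic Sobolev inequality.

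\section{Concluding remarks}

The lower bounds for $V_n$ and $A_n$ came from linear combinations. So for these urns no function of the history requires a constant of larger order than the linear combinations along Jordan vectors do.

Theorem \ref{main} can also be read as a statement about the Markov chain on $\Omega$ that resamples one uniformly chosen draw given all the others. Its spectral gap is $1/(nV_n)\asymp1/(nK_n)$. Each step contracts relative entropy by the factor $1-1/(nA_n)$, so its mixing time is $O(nK_n\log n)$.

We have used balance and the nonnegativity of $R$ throughout. Unbalanced urns and urns with removals are not covered, and our constants are not uniform in $R$ or in the number of colors.

\section{Appendix}

We show that every full word $w$ is joined to $w_*$ by single changes of letters through full words. Deleting a repeat does not remove any color from the urn at any later draw. Neither does inserting a color that is present in the urn at the place of insertion. So a word obtained from a full word by one such deletion and one such insertion is full.

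Suppose $w$ begins with $a_1\cdots a_{i-1}$, where $1\le i\le d$. Since $r>d$, there is a repeat $j$, and necessarily $j\ge i$. Successively overwrite position $j$ with $w_{j-1}$, position $j-1$ with $w_{j-2}$, and so on, until position $i+1$ holds $w_i$. If $j=i$, there is nothing to do at this stage. Then overwrite position $i$ with $a_i$. Each word along the way is obtained from $w$ by deleting the repeat and then either doubling a letter or inserting $a_i$ after $a_1\cdots a_{i-1}$. Hence each is full.

After $d$ such rounds the word begins with $a_1\cdots a_d$. All colors are then present from time $d$ on, and the remaining letters can be changed one at a time to those of $w_*$. Removing loops leaves a path of length at most $d^r$.

\end{document}
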